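\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Epidemic Source Detection with Many Irregular Vertices and Cycles: Sharp Localization of the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where the maximum likelihood source of a susceptible-infected epidemic can lie, given one snapshot with $n$ infected vertices. For a regular network with one low-degree vertex or one cycle, Yu, Tan and Fu confined it to that irregularity and the path joining it to the epidemic center. We extend their theorems to any number of irregular vertices and cycles. We then prove a quantitative restriction for every graph of maximum degree $d$. Apart from an explicit exceptional case, no cut vertex can enclose the estimator in a small component. The component has size $\Omega(\log n)$ in general, $\Omega(n^{\alpha/(d-2)})$ under edge expansion $\alpha$, and $\Omega(n)$ when the number of irregularities is bounded. The last bound is new even for one irregular vertex or one cycle. A matching construction shows that the logarithmic bound, and the polynomial bound for integer $\alpha$, are optimal up to constant factors.
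\end{abstract}

\section{Introduction}

Contact tracing produces a graph of infected people, usually without reliable infection times. To find the origin of the outbreak, one has to compare vertices by how well they explain this graph. The likelihood of a vertex is a sum over all orders in which the infection could have spread, and there are typically exponentially many. It is therefore useful to know \emph{which vertices can be ruled out from the structure of the graph alone}.

Shah and Zaman \cite{SZ} answered this for the susceptible-infected ($\mathsf{SI}$) model on an infinite regular tree. There the maximum likelihood estimator (MLE) is the rumor center, which is the centroid of the infected tree. The accuracy of the rumor center on random trees was studied in \cite{SZ2}. Khim and Loh \cite{KL} showed that it can be arbitrarily far from the source when two trees of different degrees are joined by an edge.

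The closest work to ours is that of Yu, Tan and Fu \cite{YTF}. If a $d$-regular tree has one vertex $v_{ir}$ of smaller degree, the MLE is on the path from the epidemic center $v_c$ to $v_{ir}$ \cite[Theorem 2]{YTF}. If the network is regular and the snapshot has one cycle, the MLE is on the cycle or on the path from $v_c$ to it \cite[Theorem 4]{YTF}. Several irregularities are handled there through special cases and heuristics; see also the monograph \cite{TY}. For a known observation time, Yu and Tan \cite{YT} gave a convolution formula for the likelihood at the end of a bridge, an exact algorithm for starlike trees and an approximation for other graphs.

The theorems of \cite{YTF} leave two questions. What happens when there are many irregular vertices and cycles? And how far can they pull the MLE away from the center? We answer both, as summarized in Table~\ref{tab}.

\begin{table*}
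\caption{Location of the MLE $\hat v$. Here $a$ is the size of the component containing $\hat v$ after deleting a cut vertex at which $\hat v$ is not trapped (Definition~\ref{def:growth}).}
\label{tab}
\centering
\begin{tabular}{c|c|c}
Setting (degrees at most $d$) & Result in \cite{YTF} & This paper\\ \hline
One irregular vertex & Path from $v_c$ to $v_{ir}$ & Same path, and $a=\Omega(n)$\\ \hline
One cycle & The cycle and the path from $v_c$ to it & Same subgraph, and $a=\Omega(n)$\\ \hline
Boundedly many irregular vertices and cycles & -- & Core, and $a=\Omega(n)$\\ \hline
Edge expansion $\alpha$ & -- & Core, and $a=\Omega(n^{\alpha/(d-2)})$\\ \hline
Grid $\mathbb Z^\ell$, $\ell\ge2$ & -- & Core, and $a=\Omega(\log^\ell n)$\\ \hline
Any graph & -- & Core, and $a=\Omega(\log n)$
\end{tabular}
\end{table*}

\subsection{Our Contributions}
\begin{itemize}
\item We give an optimal bound on the likelihood ratio across a bridge (Lemma~\ref{lem:bridge}). It implies that the MLE lies in the \emph{core}, the smallest connected subgraph containing $v_c$, all irregular vertices and all cycles (Theorem~\ref{thm:core}).
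\item Our main result, Theorem~\ref{thm:main}, also excludes vertices inside the core. It applies to a component behind any cut vertex, whatever cycles it contains. The criterion compares the time needed to fill the component with the time needed to infect the rest of the snapshot.
\item We derive the bounds in Table~\ref{tab}, including their dependence on the number of irregularities (Corollary~\ref{cor}), and prove a converse (Theorem~\ref{thm:sharp}).
\end{itemize}
The proofs are in the Appendix.

\section{Preliminaries on the Spreading Model}

Let $G$ be a locally finite simple graph whose edges carry independent exponential spreading times of mean one. A vertex is infected at its first-passage distance from the source \cite{Ri}. Write $\partial(S)$ for the number of edges of $G$ with exactly one end in $S$. When $S$ is the infected set, the process waits for an exponential time of rate $\partial(S)$ and then crosses one of these edges, chosen uniformly.

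The snapshot $G_n$ is the subgraph induced by the first $n$ infected vertices. We assume $\partial(G_n)>0$, since otherwise every vertex has likelihood one. Then $\partial(S)\ge1$ for every nonempty $S\subseteq V(G_n)$.

Degrees are always taken in $G$. We fix $d\ge3$ such that all vertices of $G_n$ have degree at most $d$, and put
\[
D=d-2 .
\]
A vertex is \emph{regular} if its degree is $d$ and \emph{irregular} otherwise. Every connected $S\subseteq V(G_n)$ satisfies
\begin{equation}\label{eq:upper}
\partial(S)\le D|S|+2,
\end{equation}
with equality exactly when $S$ induces a tree of regular vertices.

A \emph{spreading order} of a connected set $S$ is an ordering $\sigma$ of $S$ in which every vertex but the first has an earlier neighbor. Let $\mathcal O(x,S)$ be the set of those starting at $x$, and let $\sigma_{\le k}$ be the set of the first $k$ vertices of $\sigma$. Let $\mu(\sigma)$ be the product, over all vertices but the first, of the number of earlier neighbors. Then
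\[
P(\sigma|x)=\frac{\mu(\sigma)}{\prod_{k<|S|}\partial(\sigma_{\le k})},\qquad
P(S|x)=\!\!\sum_{\sigma\in\mathcal O(x,S)}\!\! P(\sigma|x).
\]
An MLE is a vertex $\hat v$ maximizing $P(G_n|\cdot)$. As in \cite{YTF}, the \emph{epidemic centrality} of $x$ is $\sum_T|\mathcal O(x,T)|$, summed over the spanning trees $T$ of $G_n$. An \emph{epidemic center} $v_c$ is a maximizer of it.

We will often interleave two spreading orders. Put $e_p(s)=e^{-ps}$ for $s\ge0$, and let $*$ denote convolution on $[0,\infty)$. If all the numbers $c+p_i+q_j$ are positive, then
\begin{multline}\label{eq:shuffle}
\sum_{\pi}\prod_{(i,j)\in\pi}\frac1{c+p_i+q_j}\\
=\int_0^\infty\! e^{-cs}(e_{p_m}*\dots*e_{p_a})(s)\,(e_{q_0}*\dots*e_{q_b})(s)\,ds,
\end{multline}
where $\pi$ ranges over the monotone lattice paths from $(m,0)$ to $(a,b)$. Indeed, the right side is an integral over $s$ and two increasing sequences of jump times in $[0,s]$. Split it according to how the sequences interleave, and integrate over the gaps between consecutive times.

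For $p=(p_1,\dots,p_a)$ we write $F_p=e_0*e_{p_1}*\dots*e_{p_a}$, so that $F_p'=e_{p_1}*\dots*e_{p_a}$. The symbols $\xi_i$ denote independent exponential variables of mean one.

\section{Graphs with Multiple Irregular Vertices and Cycles}

\subsection{Impact of Irregularities Across a Bridge}

Let $uv$ be a bridge of $G_n$. Its two sides $V_u\ni u$ and $V_v\ni v$ have sizes $a$ and $n-a$. Take $p\in\mathbb R^a$ and $q\in\mathbb R^{n-a}$, set $p_0=q_0=0$, and suppose that
\begin{equation}\label{eq:pos}
2+p_i+q_j>0\quad\text{for all } i,j\ge0 .
\end{equation}
Define $R(p,q)=W(1,0)/W(0,1)$ by the recursion
\[
W(i,j)=\frac{W(i+1,j)+W(i,j+1)}{2+p_i+q_j},
\]
started from $W(a,n-a)=1$, with $W=0$ outside the grid.

\begin{lemma}\label{lem:bridge}
Suppose that $\partial(S)\ge p_{|S|}+2$ for all connected $S$ with $u\in S\subseteq V_u$, and that $\partial(S)\le q_{|S|}+2$ for all connected $S$ with $v\in S\subseteq V_v$. Then
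\[
P(G_n|u)/P(G_n|v)\le R(p,q),
\]
with equality exactly when all the assumed inequalities are equalities. If $p_k=Dk$ and $q_k=Dk$ for all $k$, then $R(p,q)=a/(n-a)$.
\end{lemma}

Remark: On a tree with degrees at least two, take $p_k$ to be the sum of the $k$ smallest values of $\deg-2$ on $V_u$, and $q_k$ the sum of the $k$ largest on $V_v$. A path with these degrees sorted outward from the bridge gives equality. Hence no better bound in terms of the two degree lists exists.

\begin{example}
Let $G_6$ be a path $x_1\dots x_6$ in which $x_2$ has degree $2$ and the others have degree $3$. For the bridge $x_3x_4$ we have $p=(1,1,2)$ and $q=(1,2,3)$. Thus $P(G_6|x_3)/P(G_6|x_4)=53/41$, although both vertices are epidemic centers.
\end{example}

\subsection{Location of the Maximum Likelihood Estimator}

\begin{definition}
Fix an epidemic center $v_c$. The \emph{core} of $G_n$ is what remains after repeatedly deleting regular leaves other than $v_c$. It is the smallest connected subgraph containing $v_c$, all irregular vertices and all cycles.
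\end{definition}

\begin{theorem}\label{thm:core}
If $G_n$ contains an irregular vertex or a cycle, then every MLE lies in the core.
\end{theorem}

Remark: With one irregular vertex, or one cycle, this gives Theorems 2 and 4 of \cite{YTF}. With neither, the MLEs are the epidemic centers \cite{SZ}.

\section{Graphs with a Cut Vertex}

The core can be large. If every leaf is irregular, it is the whole snapshot. We now give a restriction that remains effective in that case.

Throughout this section $v$ is a cut vertex of $G_n$ and $c=\deg v$. The set $A$ is a component of $G_n-v$, and $B$ is the rest of $G_n-v$. We put $a=|A|$, $b=|B|=n-a-1$ and $U=A\cup\{v\}$.

\subsection{Impact of a Cut Vertex on the Likelihood}

\begin{example}\label{ex:trap}
Let $G_n$ consist of a regular vertex $v$, a neighbor $w$ of degree one, and two equally long paths of regular vertices attached to $v$. Then $w$ is the unique MLE, however long the paths are (see the end of the proof of Lemma~\ref{lem:bridge}). Here $a=1$, so a general lower bound on $a$ needs an exception.
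\end{example}

The feature of this example is that adding $w$ to $\{v\}$ does not enlarge the boundary. For $S\subseteq A$ define
\[
r(S)=\partial(S\cup\{v\})-c .
\]
This equals $\partial(S)$ minus twice the number of edges from $S$ to $v$. In particular $r(S)\le\partial(S)$. If $S\cup\{v\}$ is connected, then also $r(S)\le D|S|$.

\begin{definition}\label{def:growth}
Let $w\in A$. A \emph{growth set} of $w$ is a set $S$ with $w\in S\subseteq A$ such that $S$ or $S\cup\{v\}$ is connected. The vertex $w$ is \emph{trapped at $v$} if some growth set of $w$ has $r(S)\le0$.
\end{definition}

When $A$ has cycles, we cannot move the source from $w$ to $v$ one bridge at a time. The next lemma moves it in a single step.

\begin{lemma}\label{lem:move}
Let $S\subseteq V(G_n)$ be connected and let $x,y\in S$. Suppose that every connected $k$-subset of $S$ containing $x$ has at least $\beta_k>0$ boundary edges. Then
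\[
P(S|x)\le P(S|y)\prod_{k=1}^{|S|-1}\Big(1+\frac{2\partial(S)}{\beta_k}\Big).
\]
\end{lemma}

We also need to separate the two sides of $v$. Let $\sigma$ be a spreading order of $U$ with $v$ in position $m+1$. Let $S_i$ be the set of the first $i$ vertices of $A$ in $\sigma$, and put
\begin{equation}\label{eq:Y}
p_i=r(S_i)\quad(m\le i\le a),\qquad Y_\sigma=\sum_{i=m}^a\frac{\xi_i}{c+p_i}.
\end{equation}

\begin{lemma}\label{lem:cut}
There are a constant $Z>0$ and a random variable $X$, taken independent of each $Y_\sigma$, such that for every $x\in U$,
\[
P(G_n|x)=Z\sum_{\sigma\in\mathcal O(x,U)}P(\sigma|x)\,\Phi(\sigma),
\]
where $\Phi(\sigma)=\E[e^{cX};X<Y_\sigma]$. Moreover, $X$ stochastically dominates $\sum_{l=1}^b\xi_l/(Dl+d)$.
\end{lemma}

\subsection{Characterization by Growth Time}

\begin{theorem}\label{thm:main}
Let $w\in A$. Let $h>0$ and $\psi_1,\dots,\psi_a$ satisfy $hk\le\psi_k\le Dk$, and suppose that $r(S)\ge\psi_{|S|}$ for every growth set $S$ of $w$. Put
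\[
H=\sum_{k=1}^a\frac1{\psi_k},\qquad L=\frac{\ln b}{D}.
\]
If $H\le L-(18\ln d)/h$, then
\[
\frac{P(G_n|w)}{P(G_n|v)}\le d^{8}e^{-h(L-H)/2}\le\frac1d .
\]
In particular, $w$ is not an MLE.
\end{theorem}

Remark: Roughly, $H$ bounds from above the time in which the epidemic fills $A$, and $L$ bounds from below the time in which it fills $B$. Nothing is assumed about $B$ beyond the degree bound. The constant $18$ has not been optimized, and on small trees Lemma~\ref{lem:bridge} is the more useful test.

\subsection{Special Cases}

Define the \emph{defect} of the snapshot by
\[
K=\sum_{x\in G_n}(d-\deg x)+2\big(|E(G_n)|-n+1\big).
\]

\begin{corollary}\label{cor}
Suppose that $A$ contains an MLE $\hat v$ that is not trapped at $v$. Then the following hold, with positive constants $\kappa$ depending only on the parameters shown.
\begin{enumerate}
\item In every case, $a\ge(\ln n)/(20D\ln d)$.
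\item If $G=\mathbb Z^\ell$ with $\ell\ge2$, then $a\ge\kappa(\ell)(\ln n)^\ell$.
\item If $\partial(S)\ge\alpha|S|$ for all $S\subseteq V(G_n)$, where $0<\alpha\le D$, then with $\gamma=\alpha/D$,
\[
a\ge\kappa(d,\alpha)\max\Big\{n^\gamma,\ \frac{n}{(K+1)^{1/\gamma-1}}\Big\}.
\]
\item In every case, $a\ge\kappa(d,K)\,n$.
\end{enumerate}
A vertex trapped at $v$ is within distance $K/D$ of $v$, and in case 3 it is also within distance $d/\alpha$. No vertex is trapped if $G=\mathbb Z^\ell$ with $\ell\ge2$, or if $G_n$ is a tree with all degrees at least three.
\end{corollary}

In the two settings of \cite{YTF} we have $K/D\le2$. Deleting any cut vertex at distance at least three from the MLE therefore leaves the MLE in a component of linear size.

\begin{example}
Let $G_n$ be a ball of radius $t$ around $v_c$ in a tree that is $d$-regular except for one vertex $v_{ir}$ at distance $t$ from $v_c$. Theorem 2 of \cite{YTF} leaves $t+1$ candidates. Subtree sizes decrease geometrically along this path, so Corollary~\ref{cor} leaves a number of candidates bounded in terms of $d$ alone.
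\end{example}

\begin{example}
Let $G_n$ be a tree with degrees in $[\delta,d]$, where $\delta\ge3$, and with $q\ge1$ irregular vertices. Root it at $v_c$. Case 3 holds with $\gamma=(\delta-2)/(d-2)$ and bounds from below the size of the subtree of $\hat v$. Minimal subtrees of at least that size are disjoint. Hence the MLE lies on one of $O(\min\{n^{1-\gamma},q^{1/\gamma-1}\})$ paths from $v_c$, which one pass of subtree sizes identifies.
\end{example}

\subsection{Optimality of the Bounds}

\begin{theorem}\label{thm:sharp}
Let $b\ge2$ and $h>0$. Let $0=\psi_0,\psi_1,\dots,\psi_a$ be integers with $0\le\psi_k-\psi_{k-1}\le D$ and $\psi_k\ge hk$. Define $H$ and $L$ as in Theorem~\ref{thm:main}. There are a tree $G$ of maximum degree $d$, a snapshot with parts $A,v,B$ of sizes $a,1,b$, and a vertex $w\in A$ such that:
\begin{enumerate}
\item $r(S)=\psi_{|S|}$ for every growth set of $w$, and no vertex of $A$ is trapped at $v$;
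\item if $H\ge L+\min\{6/h,\,5L+12\}$, then $P(G_n|w)>P(G_n|v)$ and every MLE lies in $A$.
\end{enumerate}
\end{theorem}

Thus the threshold $H=L$ in Theorem~\ref{thm:main} is correct to within $O((\ln d)/h)$ for every such sequence $\psi$.

For $\psi_1=\dots=\psi_a=1$, the MLE lies in $A$ once $a\ge6L+12$. So case 1 of Corollary~\ref{cor} has the optimal order.

For case 3, let $1\le\alpha<D$ and $q\ge1$ be integers. Let the first $k_1=\min\{a,q\}$ increments of $\psi$ equal $\alpha$, and the others equal $D$. The snapshot constructed in the proof has degrees $\alpha+2$ and $d$, so it has expansion at least $\alpha$, and its defect is at most $(D-\alpha)q$. We may take $h=\alpha$, and
\[
H\ge\frac{\ln k_1}{\alpha}+\frac{\ln(a/k_1)}{D}-1 .
\]
The MLE is therefore in $A$ when $ak_1^{1/\gamma-1}\ge e^{7D}n$. This holds whenever
\[
e^{7D}\max\{n^\gamma,\ n/q^{1/\gamma-1}\}\le a\le n-3 .
\]
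So case 3 has the optimal order in both $n$ and the bound on the defect.

\section{Conclusion}

The localization theorems of \cite{YTF} extend to any number of irregular vertices and cycles. Within the resulting core, the growth time of a component limits how far the estimator can be pulled from the center, and this limit is attained on trees up to the error terms above. We have not shown that the bound $(\ln n)^\ell$ is attained in the grid itself. Our results also give no restriction when the snapshot has no cut vertex. Further hypotheses are needed there, since every vertex of a cycle of regular vertices is an MLE.

\appendices
\section{Proofs of Theorems and Lemmas}

\subsection{Proof of Lemma \ref{lem:bridge}}
The integrals below are fixed-size counterparts of the bridge formula in \cite[Eq.~(4)]{YT}. The monotonicity step is a standard likelihood-ratio argument.

\begin{proof}
By \eqref{eq:shuffle}, $R(p,q)=I_u/I_v$, where
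\[
I_u=\int_0^\infty e^{-2s}F_p'F_q\,ds,\qquad I_v=\int_0^\infty e^{-2s}F_pF_q'\,ds .
\]
The function $e^{-2s}F_pF_q$ vanishes at $0$ and decays exponentially by \eqref{eq:pos}. Integration by parts gives $I_u+I_v=2\int e^{-2s}F_pF_q\,ds$. Hence
\begin{equation}\label{eq:lambda}
\frac{R}{1+R}=\frac12\E\lambda(T),\qquad\lambda=F_p'/F_p,
\end{equation}
where $T$ has density proportional to $e^{-2s}F_pF_q$.

Convolutions of log-concave functions are log-concave \cite{Pr}, so $F_p$ and $F_q$ are log-concave. Thus $\lambda$ is nonincreasing. It is not constant, since $\lambda(s)\sim a/s$ as $s\to0$. From $se_{q_l}(s)=(e_{q_l}*e_{q_l})(s)$ we get
\[
-\frac{\partial}{\partial q_l}\ln F_q(s)=\int_0^se^{-q_lt}\frac{F_q(s-t)}{F_q(s)}\,dt .
\]
By log-concavity the integrand is nondecreasing in $s$, so the integral is strictly increasing in $s$. Raising $q_l$ therefore multiplies the density of $T$ by a strictly decreasing function. By Chebyshev's covariance inequality, this strictly increases $\E\lambda(T)$. So $R$ is strictly increasing in each $q_l$. Since $R(p,q)=1/R(q,p)$, it is strictly decreasing in each $p_i$.

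Now fix $\sigma\in\mathcal O(u,V_u)$ and $\tau\in\mathcal O(v,V_v)$. For $i,j\ge1$ put $\tilde p_i=\partial(\sigma_{\le i})-2$ and $\tilde q_j=\partial(\tau_{\le j})-2$. For $(i,j)\ne(0,0)$ the set $\sigma_{\le i}\cup\tau_{\le j}$ has $2+\tilde p_i+\tilde q_j$ boundary edges, so $(\tilde p,\tilde q)$ satisfies \eqref{eq:pos}.

By \eqref{eq:shuffle}, the interleavings of $\sigma$ and $\tau$ contribute $\partial(G_n)\mu(\sigma)\mu(\tau)I_u(\tilde p,\tilde q)$ to $P(G_n|u)$. They contribute the same multiple of $I_v(\tilde p,\tilde q)$ to $P(G_n|v)$. Raising a coordinate preserves \eqref{eq:pos}, so the ratio of the contributions satisfies
\[
R(\tilde p,\tilde q)\le R(\tilde p,q)\le R(p,q),
\]
with equality throughout only if $(\tilde p,\tilde q)=(p,q)$. Summing over $\sigma$ and $\tau$ gives the bound. Every set in the hypothesis is an initial segment of some $\sigma$ or $\tau$, which gives the equality case.

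If $p_k=Dk$, then $F_p$ is proportional to $(1-e^{-Ds})^a$, the distribution function of the maximum of $a$ independent exponentials of rate $D$. The same holds for $F_q$ with exponent $n-a$ if $q_k=Dk$. Then $I_u/I_v=a/(n-a)$.
\end{proof}

In Example~\ref{ex:trap}, the bridge $wv$ has $p=(-1)$ and $\lambda(s)=e^s/(e^s-1)>1$. So \eqref{eq:lambda} gives $P(G_n|w)>P(G_n|v)$. Each of the two paths has fewer than $n/2$ vertices, so Lemma~\ref{lem:bridge} and \eqref{eq:upper} exclude their vertices.

\subsection{Proof of Theorem \ref{thm:core}}
\begin{proof}
Let $x$ lie outside the core, and let $y$ be its only remaining neighbor when it is deleted. Then $xy$ is a bridge. The side $V_x$ is a tree of regular vertices and does not contain $v_c$. Let $a=|V_x|$.

We claim that $a\le n/2$. For adjacent vertices $z,z'$ of a tree $T$ of order $n$, one has $|\mathcal O(z,T)|/|\mathcal O(z',T)|=t/(n-t)$, where $t$ is the size of the side of $z$ \cite{SZ}. If $a>n/2$, this count would increase at every step of the path from $v_c$ to $x$, in every spanning tree. Then $x$ would have larger epidemic centrality than $v_c$, a contradiction.

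Inequality \eqref{eq:upper} is an equality for all connected subsets of $V_x$. It is strict for $S=V_y$, which contains all irregular vertices and cycles. Lemma~\ref{lem:bridge} gives $P(G_n|x)/P(G_n|y)<a/(n-a)\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:move}}
\begin{proof}
Let $T_x$ be the largest first-passage distance from $x$ to a vertex of $S$, using only edges inside $S$. Define $T_y$ likewise. The triangle inequality gives $T_y\le2T_x$. If every boundary edge of $S$ has spreading time greater than $2T_x$, then the epidemic from $y$ fills $S$ before leaving it. These times are independent of $T_x$, so
\[
P(S|y)\ge\E\, e^{-2\partial(S)T_x}.
\]
Restrict this expectation to the event that the epidemic from $x$ fills $S$ before leaving it. On that event, $T_x$ is the time of the $|S|$-th infection. Given the order $\sigma$, it is a sum of independent exponentials with rates $\partial(\sigma_{\le k})\ge\beta_k$ for $k<|S|$. Hence
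\[
P(S|y)\ge\sum_{\sigma\in\mathcal O(x,S)}P(\sigma|x)\prod_{k<|S|}\frac{\beta_k}{\beta_k+2\partial(S)} .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}
\begin{proof}
A spreading order of $G_n$ from $x\in U$ consists of an order $\sigma\in\mathcal O(x,U)$, an order $\tau\in\mathcal O(v,B\cup\{v\})$, and an interleaving of their parts after $v$. Its weight $\mu$ is $\mu(\sigma)\mu(\tau)$.

Put $q_l=\partial(\tau_{\le l+1})-c$. Then $q_0=0$, and $0<c+q_l\le Dl+d$ by \eqref{eq:upper}. No edge joins $A$ to $B$, so $S_i\cup\tau_{\le l+1}$ has $c+p_i+q_l$ boundary edges. The density of $Y_\sigma$ is
\[
e^{-cs}(e_{p_m}*\dots*e_{p_a})(s)\prod_{i=m}^a(c+p_i),
\]
and $c+p_a=\partial(U)$. By \eqref{eq:shuffle}, the pair $(\sigma,\tau)$ therefore contributes
\[
\frac{\partial(G_n)}{\partial(U)}\,P(\sigma|x)\,\mu(\tau)\,\E F_q(Y_\sigma)
\]
to $P(G_n|x)$. Let $X_\tau$ be a sum of independent exponentials with rates $c+q_1,\dots,c+q_b$. In the same way,
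\[
F_q(s)=\frac{\E[e^{cX_\tau};X_\tau<s]}{\prod_{l=1}^b(c+q_l)} .
\]
Take $X$ to be the mixture of the $X_\tau$ with weights proportional to $\mu(\tau)/\prod_{l=1}^b(c+q_l)$. These weights do not depend on $x$ or $\sigma$, which gives the formula. The stochastic bound holds for each $X_\tau$, and hence for $X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We cut each order from $w$ where its boundary is smallest after $v$ has been reached. We then replace the part before the cut by an order from $v$.

\begin{proof}
Put $g=L-H$ and $\varepsilon=d^7e^{-hg/2}$. The hypothesis says that $\varepsilon\le d^{-2}$. Note that $h\le D$ and $c\le d$. We will use the inequality
\begin{equation}\label{eq:num}
e\sqrt{5e}\,(4d+5)(2d+2)\le d^7\qquad(d\ge3).
\end{equation}

\emph{Step 1: Grouping the orders.} Let $\sigma\in\mathcal O(w,U)$, with the notation of \eqref{eq:Y}. Here $m\ge1$. For $i\ge m$ the set $S_i$ is a growth set and $S_i\cup\{v\}$ is connected. So $p_i$ is a positive integer and $\psi_i\le p_i\le Di$.

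Let $j$ be the last index in $[m,a]$ at which $p_i$ is minimal. The \emph{tail} of $\sigma$ is the possibly empty sequence $\rho$ of its last $a-j$ vertices. Let $\mathcal R$ be the set of tails that occur. A tail determines $j$, the set $Q=S_j\cup\{v\}$ and the numbers $p_j,\dots,p_a$. Writing $p=p(\rho)=p_j$, we have
\begin{equation}\label{eq:tail}
hj\le p\le Dj,\qquad p<p_i\quad(j<i\le a).
\end{equation}
In Steps 2--4 we fix $\rho\in\mathcal R$ and put
\[
N=\frac ph,\quad\theta=\frac p2,\quad \widehat Y=\sum_{i=j}^a\frac{\xi_i}{p_i},\quad\Pi=\prod_{i=j}^a\frac{c+p_i}{p_i},
\]
with $\widehat Y$ independent of $X$. Note that $N\ge j\ge1$.

\emph{Step 2: A moment estimate.} We show that
\begin{equation}\label{eq:moment}
\Lambda:=\E e^{\theta\widehat Y}\;\E e^{-\theta X}\le\big(\sqrt{5e}\,e^{-hg/2}\big)^N .
\end{equation}
For $i\ge j$ we have $p_i\ge\max\{p,\psi_i\}\ge\max\{p,hi\}$. Since $-\ln(1-t)\le t+t^2$ on $[0,1/2]$,
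\begin{align*}
\ln\E e^{\theta\widehat Y}
&\le\theta\sum_{i=j}^a\frac1{\psi_i}+\theta^2\int_0^\infty\frac{dt}{\max\{p,ht\}^2}\\
&\le\theta\Big(H-\frac{\ln j}D\Big)+\frac N2 .
\end{align*}
Here the integral equals $2/(ph)$, and we used $\sum_{i<j}1/\psi_i\ge\sum_{i<j}1/(Di)\ge(\ln j)/D$.

Next, $D+d+\theta\le5Dj$ by \eqref{eq:tail} and $d\le3D$. The stochastic bound in Lemma~\ref{lem:cut} gives
\begin{align*}
\ln\E e^{-\theta X}&\le-\sum_{l=1}^b\frac{\theta}{Dl+d+\theta}\\
&\le-\frac\theta D\ln\frac{Db}{D+d+\theta}\le-\frac\theta D\ln\frac b{5j}.
\end{align*}
When the two bounds are added, the terms in $\ln j$ cancel. We obtain $\ln\Lambda\le-\theta g+(\theta/D)\ln5+N/2$. Since $\theta=hN/2$ and $h\le D$, this proves \eqref{eq:moment}. In particular, $\Lambda\le\varepsilon^N\le1/9$.

\emph{Step 3: Comparing the values of $\Phi$.} Let $\sigma\in\mathcal O(w,U)$ have tail $\rho$. Bounding the indicator of $X<Y_\sigma$ by $e^{(c+\theta)(Y_\sigma-X)}$ gives
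\[
\Phi(\sigma)\le\E e^{-\theta X}\prod_{i=m}^a\frac{c+p_i}{p_i-\theta}.
\]
The factors with $i\ge j$ multiply to $\Pi\,\E e^{\theta\widehat Y}$. There are at most $N$ other factors. Each is at most $2(c+p_i)/p_i\le2d+2$, because $p_i\ge p\ge1$. Hence
\begin{equation}\label{eq:up}
\Phi(\sigma)\le(2d+2)^N\,\Pi\Lambda .
\end{equation}

Now let $\sigma'\in\mathcal O(v,U)$ be any order ending with $\rho$. Then $Y_{\sigma'}\ge\xi_0/c+Y_\rho$, where $Y_\rho=\sum_{i=j}^a\xi_i/(c+p_i)$. Restricting to the event $Y_\rho\le X$ and integrating over $\xi_0$ gives
\[
\Phi(\sigma')\ge\E[e^{cY_\rho};Y_\rho\le X]=\Pi\cdot P(\widehat Y\le X).
\]
The equality holds because weighting by $e^{cY_\rho}$ changes each rate $c+p_i$ into $p_i$. Markov's inequality gives $P(\widehat Y>X)\le\Lambda$, so
\begin{equation}\label{eq:low}
\Phi(\sigma')\ge\tfrac89\,\Pi .
\end{equation}

\emph{Step 4: Moving the source.} Consider a connected $k$-subset of $Q$ containing $w$. If it avoids $v$, it is a growth set and has at least $hk$ boundary edges. If it contains $v$, then $k\ge2$ and removing $v$ leaves a growth set. It then has at least $c+h(k-1)\ge hk/2$ boundary edges.

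We have $|Q|=j+1$ and $\partial(Q)=c+p\le(d+1)p$. Lemma~\ref{lem:move} with $\beta_k=hk/2$, together with $j\le N$, gives
\begin{align}
\frac{P(Q|w)}{P(Q|v)}&\le\prod_{k=1}^j\Big(1+\frac{4(d+1)N}k\Big)\notag\\
&\le(4d+5)^j\frac{N^j}{j!}\le\big(e(4d+5)\big)^N .\label{eq:head}
\end{align}

Let $J_w(\rho)$ be the sum of $P(\sigma|w)\Phi(\sigma)$ over the orders $\sigma\in\mathcal O(w,U)$ with tail $\rho$. Let $J_v(\rho)$ be the sum of $P(\sigma'|v)\Phi(\sigma')$ over all $\sigma'\in\mathcal O(v,U)$ ending with $\rho$. Let $P(\rho|Q)$ be the probability that, from the infected set $Q$, the next infections follow $\rho$.

By the Markov property, the orders in $J_w(\rho)$ have total probability at most $P(Q|w)P(\rho|Q)$. Those in $J_v(\rho)$ have total probability exactly $P(Q|v)P(\rho|Q)$. Combining \eqref{eq:num} with \eqref{eq:moment}--\eqref{eq:head}, we obtain
\begin{equation}\label{eq:J}
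J_w(\rho)\le\tfrac98\,\varepsilon^{p(\rho)/h}J_v(\rho).
\end{equation}

\emph{Step 5: Summation.} Suppose that an order from $v$ ends with two different tails in $\mathcal R$. By the strict inequality in \eqref{eq:tail}, the longer tail has the smaller value of $p$. So for each integer $p$, every order from $v$ ends with at most one $\rho\in\mathcal R$ having $p(\rho)=p$. Lemma~\ref{lem:cut} now gives
\[
Z\!\!\sum_{\rho:\,p(\rho)=p}\!\!J_v(\rho)\le P(G_n|v),\qquad Z\sum_{\rho\in\mathcal R}J_w(\rho)=P(G_n|w).
\]
Sum \eqref{eq:J} over the integers $p\ge h$, and use $1/(1-e^{-t})\le1+1/t$. This yields
\[
\frac{P(G_n|w)}{P(G_n|v)}\le\frac98\cdot\frac{\varepsilon}{1-\varepsilon^{1/h}}
\le\frac98\,\varepsilon\Big(1+\frac h{\ln(1/\varepsilon)}\Big).
\]
Since $\ln(1/\varepsilon)>2$ and $h\le d-2$, the right side is at most $d\varepsilon$, which is the stated bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
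\begin{proof}
Since $\hat v$ is an MLE, every choice of $\psi$ and $h$ allowed in Theorem~\ref{thm:main} for $w=\hat v$ satisfies
\begin{equation}\label{eq:nec}
\ln b<D\big(H+(18\ln d)/h\big).
\end{equation}

1) As $\hat v$ is not trapped, we may take $\psi_k=1$ and $h=1/a$. Then $\ln b<19Da\ln d$. The claim follows from $n\le(a+2)b\le3^ab$.

2) Take $d=2\ell$. Finite subsets of $\mathbb Z^\ell$ satisfy $\partial(S)\ge2\ell|S|^{1-1/\ell}$, a consequence of the Loomis--Whitney inequality \cite{LW}. For $|S|=k\ge1$ this gives
\[
r(S)\ge2\ell\big((k+1)^{1-1/\ell}-1\big)\ge k^{1-1/\ell},
\]
because $4(1-2^{-1/2})>1$. So no vertex is trapped. Take $\psi_k=k^{1-1/\ell}$ and $h=a^{-1/\ell}$. Then $H\le\ell a^{1/\ell}$, and \eqref{eq:nec} with $n\le(a+2)b$ gives $\ln n=O_\ell(a^{1/\ell})$.

3) A nonempty set $S\subseteq V(G_n)$ spans at most $|S|-1+(|E(G_n)|-n+1)$ edges. Hence
\begin{equation}\label{eq:K}
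\partial(S)\ge D|S|+2-K,\qquad r(S)\ge D|S|-K,
\end{equation}
where the second bound is for $S\subseteq A$ and comes from counting the edges spanned by $S\cup\{v\}$. Also $r(S)\ge\alpha|S|-d$. We may thus take
\[
\psi_k=\max\{1,\ \alpha k-d,\ Dk-K\},\qquad h=\frac{\alpha}{d+1},
\]
since $\alpha k\le\psi_k+d\le(d+1)\psi_k$. From $\alpha k\le\psi_k+d$ and $Dk\le\psi_k+K$ we get
\[
\frac1{\psi_k}\le\frac1{\alpha k}+\frac d{\alpha hk^2},\qquad
\frac1{\psi_k}\le\frac1{Dk}+\frac K{Dhk^2}.
\]
Use the first bound for $k\le k_1=\min\{a,K+1\}$ and the second for $k>k_1$. This gives
\[
H\le\frac{\ln k_1}\alpha+\frac{\ln(a/k_1)}D+O_{d,\alpha}(1).
\]
By \eqref{eq:nec}, $n=a+b+1=O_{d,\alpha}(ak_1^{1/\gamma-1})$. The two bounds follow from $k_1\le a$ and $k_1\le K+1$.

4) By \eqref{eq:K} and $\partial(S)\ge1$, we have $D|S|\le(K+1)\partial(S)$. Apply case 3 with $\alpha=D/(K+1)$.

Finally, let $S$ be a growth set with $r(S)\le0$. Then $S$ contains a neighbor of $v$, since otherwise $r(S)=\partial(S)\ge1$. So $S\cup\{v\}$ is connected, and every vertex of $S$ is within distance $|S|$ of $v$. Now \eqref{eq:K} gives $|S|\le K/D$, and in case 3 we also have $|S|\le d/\alpha$. On a tree with all degrees at least three, $r(S)\ge\sum_{x\in S}(\deg x-2)>0$, so no such $S$ exists.
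\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Let $G_n$ consist of $v$ and three paths attached to it. The first is $A=\{x_1,\dots,x_a\}$, with $w=x_1$ adjacent to $v$. The other two form $B$ and have $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$ vertices. Obtain $G$ by adding uninfected leaves so that $\deg x_k=2+\psi_k-\psi_{k-1}$ and all other vertices of $G_n$ have degree $d$.

The growth sets of $w$ are the initial segments of $A$, and the segment of size $k$ has $r=\psi_k\ge1$. Every other subpath of $A$ has $r=\partial\ge1$. This proves the first claim.

Each path in $B$ has fewer than $n/2$ vertices, all regular. By Lemma~\ref{lem:bridge} and \eqref{eq:upper}, no MLE lies in $B$. It remains to show that $P(G_n|w)>P(G_n|v)$.

For the bridge $wv$, Lemma~\ref{lem:bridge} holds with equality for $p=\psi$ and $q_k=Dk$. Let $Y$ and $X$ be independent sums of independent exponentials, with rates $\psi_1,\dots,\psi_a$ and $D,2D,\dots,(b+1)D$ respectively. Their distribution functions are proportional to $F_p$ and $F_q$. Therefore
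\begin{align*}
\frac{P(G_n|w)}{P(G_n|v)}&=\frac{\E[e^{-2Y};X<Y]}{\E[e^{-2X};Y<X]}\\
&\ge\frac{\E[e^{-2Y};X<Y]}{\E[e^{-2Y};Y<X]}=\frac{P(X<\widetilde Y)}{P(\widetilde Y<X)},
\end{align*}
where $\widetilde Y$ is defined like $Y$ with rates $\psi_k+2$.

Let $M$ and $V$ be the mean and variance of $\widetilde Y-X$. If $M>0$, Cantelli's inequality gives $P(\widetilde Y\le X)\le V/(V+M^2)$. So it suffices to prove $M>\sqrt V$. Put $\widetilde H=\sum_{k=1}^a1/(\psi_k+2)$. Since $b\ge2$,
\[
M\ge\widetilde H-L-\frac4{3D},\qquad V\le\sum_{k=1}^a\frac1{(\psi_k+2)^2}+\frac{\pi^2}{6D^2}.
\]

Suppose first that $H\ge L+6/h$. As $\psi_k\ge\max\{1,hk\}$,
\begin{align*}
H-\widetilde H&=\sum_{k=1}^a\frac2{\psi_k(\psi_k+2)}\\
&\le\int_0^\infty\min\Big\{\frac23,\frac2{h^2t^2}\Big\}dt=\frac4{\sqrt3\,h}.
\end{align*}
Using $h\le D$, we get $M\ge(6-4/\sqrt3-4/3)/h>2/h$ and $V\le\pi^2/(3h^2)<4/h^2$.

Suppose instead that $H\ge6L+12$. Then $\widetilde H\ge H/3\ge2L+4$, so $M\ge\widetilde H/2+2/3$. Hence $M^2\ge4+2\widetilde H/3$, whereas $V\le\widetilde H/3+\pi^2/6$.

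In both cases $M>\sqrt V$.
\end{proof}

\end{document}
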